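# On the Hardness of Beating the Convex Hull as a Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the separation of n red and blue points in fixed dimension d by an arbitrary convex body, where a misclassified point pays its distance to the boundary. The convex hull of the blue points is within a factor 2 of optimal for the largest distance, and within a factor n for the sum of distances or of squared distances. We show that achieving 2 − ε for the first measure is NP-hard when d ≥ 6, and that achieving n^(1−ε) for the other two is NP-hard when d ≥ 3. Both bounds hold already for fitting a convex surface to a single point set. In the plane, all three measures have fully polynomial approximation schemes.

## 1 Introduction

Let $\mathcal R$ and $\mathcal B$ be nonempty multisets of *red* and *blue* points in $\mathbb R^d$, with $n$ points in total and $d$ constant. A *convex separator* is the boundary of a nonempty compact convex set $K$, which should contain the blue points and avoid the red ones. The *error* of a blue point is its distance to $K$. The error of a red point $r$ is its *depth* $\operatorname{dep}(r,K)$, that is, its distance to the complement of $K$. We consider three measures.

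- The $\mathcal L_\infty$ measure $\mathcal M_\infty(K)$ is the largest error.
- The $\mathcal L_1$ measure $\mathcal M_1(K)$ is the sum of the errors.
- The $\mathcal L_2$ measure $\mathcal M_2(K)$ is the sum of the squared errors.

Har-Peled and Koltun [8] gave $(1+\varepsilon)$-approximation algorithms for each of these measures, in every fixed dimension, when the separator is a hyperplane or a sphere. Further results on linear separators appear in [3, 6], and on fitting spheres in [7]. One of the open problems in [8] is to extend the results to other separators, including the family of all convex bodies.

We show that approximation schemes for convex bodies exist in the plane and, unless P = NP, in no higher dimension. For every fixed $\varepsilon>0$:

- The hull $\operatorname{conv}(\mathcal B)$ has approximation ratio at most $2$ for $\mathcal M_\infty$, and at most $n$ for $\mathcal M_1$ and $\mathcal M_2$ (Theorem 2.1).
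- For $d=2$, each measure can be approximated within $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ (Theorem 2.2).
- For $d\ge6$, approximating $\mathcal M_\infty$ within $2-\varepsilon$ is NP-hard (Theorem 4.1). For $d\ge3$, approximating it within $4/3-\varepsilon$ is NP-hard (Theorem 5.2).
- For $d\ge3$, approximating $\mathcal M_1$ or $\mathcal M_2$ within $n^{1-\varepsilon}$ is NP-hard (Theorem 5.1).

From dimension six on, then, a separator that ignores the red points has essentially the best guarantee available in polynomial time, for all three measures. The hardness results apply even to estimating the optimal value.

They also hold in the *fitting* case $\mathcal R=\mathcal B$, in which every point pays its distance to $\partial K$. In particular, least-squares fitting of a closed convex surface in $\mathbb R^3$ is hard to approximate within $n^{1-\varepsilon}$. By contrast, least-squares fitting of a convex function, with vertical errors, is a convex quadratic program.

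The closest earlier work is that of Arkin et al. [2] on convex transversals. They proved that it is NP-hard to decide whether the boundary of a convex body can meet each of a given set of segments in the plane, or of balls in $\mathbb R^3$. They also gave a planar algorithm for disjoint objects and prescribed candidate vertices. The decision version of $\mathcal L_\infty$ fitting is the transversal problem for congruent, possibly overlapping, balls. Hardness is also known for maximizing the weight enclosed by a polytope [1], for minimizing the number of facets of a separating polyhedron [4], and for minimizing the volume or surface area of a polytope that meets given sets [9]. To our knowledge, no inapproximability ratio was known for the three measures above. Our use of a polytope realization of a planar instance follows Das and Goodrich [4].

Both of our reductions use very flat polytopes. A sharp vertex of such a polytope can be moved up or down cheaply, but it cannot be shaved from both sides without retreating a long way. It therefore acts as a Boolean variable. To reach the factor 2, we construct red points of depth 2 that have three ways to come closer to the boundary, each controlled by a different sharp vertex.

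## 2 Approximation Algorithms

Write $h_K(u)=\max_{p\in K}u\cdot p$. We will often use the formula

$$\operatorname{dep}(p,K)=\max\Big\{0,\ \min_{|u|=1}\big(h_K(u)-u\cdot p\big)\Big\}.\tag{1}$$

It implies that if every point of $K'$ is within distance $\beta$ of $K$, then $\operatorname{dep}(p,K')\le\operatorname{dep}(p,K)+\beta$.

### 2.1 The Convex Hull

**Theorem 2.1** *Let $C=\operatorname{conv}(\mathcal B)$. For every nonempty compact convex $K$, we have $\mathcal M_\infty(C)\le2\mathcal M_\infty(K)$, $\mathcal M_1(C)\le n\mathcal M_1(K)$ and $\mathcal M_2(C)\le n\mathcal M_2(K)$.*

*Proof:* Let $\beta$ be the largest blue error of $K$, and let $\rho_r=\operatorname{dep}(r,K)$. The set $C$ has no blue errors, and it lies within distance $\beta$ of $K$. Hence $\operatorname{dep}(r,C)\le\rho_r+\beta$, which gives the first two bounds. The triangle and Cauchy–Schwarz inequalities give

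$$\sum_r(\rho_r+\beta)^2\le\Big(\big(\textstyle\sum_r\rho_r^2\big)^{1/2}+|\mathcal R|^{1/2}\beta\Big)^2\le(1+|\mathcal R|)\Big(\sum_r\rho_r^2+\beta^2\Big),$$

which implies the third. ∎

### 2.2 Planar Separators

**Theorem 2.2** *For $d=2$, $0<\varepsilon\le1$, and each of the three measures, a $(1+\varepsilon)$-approximate convex separator can be computed in time polynomial in $n$ and $1/\varepsilon$ on a real RAM.*

*Proof:* Let $\Delta=\mathcal M_\infty(\operatorname{conv}\mathcal B)$. If $\Delta=0$, return the hull. Otherwise, let $E$ be the optimal value, or its square root in the case of $\mathcal M_2$. Then $\Delta/2\le E\le n\Delta$.

Replace an optimal $K$ by the hull of its points nearest to the blue points. No error increases. Next, replace each of these points by the four corners of its cell in a grid of spacing $\gamma=\varepsilon\Delta/(10n)$. Each error changes by at most $2\gamma$, so the relevant norm of the error vector grows by at most $0.4\varepsilon E$. It thus suffices to optimize over convex polygons with vertices in the set $Y$ of grid points within $n\Delta+2\gamma$ of $\mathcal B$. This set has polynomial size.

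We show how to minimize the sum of $\varphi(\text{error})$ over these polygons, for a function $\varphi$ vanishing on $(-\infty,0]$. This covers $\mathcal M_1$ and $\mathcal M_2$. For $\mathcal M_\infty$, take $\varphi$ to be the indicator of $(t,\infty)$, and find the least multiple $t\geq 0$ of $\gamma$ for which the minimum is zero. Then $t\le E+3\gamma\le(1+\varepsilon)E$.

*Decomposing the cost.* Charge each exterior blue point to the edge or vertex nearest to it. The blue cost becomes a sum of terms, each determined by two consecutive edges.

For the red cost, let the edges have outer unit normals $u_i$ and support values $h_i$. The $u_i$ are in convex position. Triangulate their hull so that the piecewise linear function $F$ with $F(u_i)=h_i$ is convex; the lower hull of the points $(u_i,h_i)$ provides such a triangulation. Fix a red point $r$. For a triangle or diagonal $\sigma$, let $m_\sigma$ be the minimum of $h_i-u_i\cdot r$ over its vertices.

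Every nonempty sublevel set of $F(u)-u\cdot r$ is convex. The triangles and diagonals meeting it therefore form a subtree of the dual tree, with one more triangle than diagonals. Since this holds at every level, the multiset of triangle minima equals the multiset of diagonal minima together with the global minimum. Hence

$$\varphi(\operatorname{dep}(r,K))=\sum_{\text{triangles }\sigma}\varphi(m_\sigma)-\sum_{\text{diagonals }\sigma}\varphi(m_\sigma).$$

*The dynamic program.* We use the standard recurrence for polygon triangulations [10]. A state is a triple $(e,e',e'')$ of directed segments with endpoints in $Y$, whose normal angles increase strictly in $[0,2\pi)$. It represents a triangle, together with the triangulations attached to its sides $(e,e')$ and $(e',e'')$. There are two possibilities for each of these sides.

- It consists of consecutive edges, so the first segment ends where the second starts. It contributes a blue term.
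- It is a diagonal, with a child state whose first and last segments are the two segments of the side. We require the lifted triangles to meet convexly.

At the root, $e''$ must end where $e$ starts, and this pair contributes the last blue term.

A closed chain of at least three edges sorted strictly by angle is a convex polygon, and convexity across all diagonals implies convexity of $F$. So every feasible solution is a convex polygon evaluated at its exact cost, and every convex polygon on $Y$ occurs. There are polynomially many states and transitions. ∎

## 3 Preliminaries for the Lower Bounds

We use two published results.

**Fact A** (de Berg and Khosravi [5]). Satisfiability is NP-hard for formulas of the following kind. Each clause has at most three literals, all positive or all negative. The incidence graph is given with a crossing-free drawing that has the variables along a line, the positive clauses and their edges above it, and the negative clauses and their edges below it.

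By unit propagation and deletion of redundant clauses, we may assume that every clause has two or three variables, and that no clause contains another of the same sign. From now on, $\Phi$ is such a formula.

**Fact B** (Ribó Mor, Rote and Schulz [11]). Given a 3-connected plane graph, one can compute in polynomial time a convex 3-polytope with integer vertices that realizes it, with faces corresponding to facets.

It is convenient to measure distances in only some of the coordinates. Write points as $(x,z)\in\mathbb R^a\times\mathbb R^{d-a}$, and call $x$ *horizontal* and $z$ *vertical*. A *shift* $\delta$ assigns a vertical vector $\delta_b$ to each blue point $b$. Put

$$\|\delta\|=\max_b|\delta_b|,\qquad P_\delta=\operatorname{conv}\{b+(0,\delta_b):b\in\mathcal B\}.$$

In particular, $P_0=\operatorname{conv}(\mathcal B)$. We need three terms.

- A polytope $Q$ *buries* $r$ at depth $s$ if it contains $r+(0,z)$ whenever $|z|\le s$.
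- It *exposes* $r$ to within $s$, with slope $\Gamma$, if some $(\alpha,u)$ with $|\alpha|\le\Gamma$ and $|u|=1$ satisfies $(\alpha,u)\cdot(p-r)\le s$ for all $p\in Q$.
- Two polytopes are *vertically close* if every point of either is within distance 1 of a point of the other with the same horizontal part.

The next lemma transfers vertical statements to the Euclidean metric.

**Lemma 3.1** *Given $\mathcal R,\mathcal B$ and rationals $D,\Gamma\ge1$ and $0<\eta<1$, one can compute in polynomial time a set $\mathcal B^*$ of at most $2a|\mathcal B|$ points, and a point $r^*$ for each $r\in\mathcal R$, with the following properties.*

*(a) Suppose a polytope $Q\supseteq\mathcal R$ is vertically close to $P_0$ and exposes every red point to within $s$, with slope $\Gamma$. Then some convex separator passes within distance 1 of every point of $\mathcal B^*$, and within $s+\eta$ of every $r^*$.*

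*(b) Suppose that for every shift with $\|\delta\|\le D$, the polytope $P_\delta$ buries some red point at depth $s\in[0,2]$. Then every compact convex $K$ within distance $D$ of all points of $\mathcal B^*$ has $\operatorname{dep}(r^*,K)\ge s-\eta$ for some $r$.*

*Proof:* Set $\rho'=4D/\eta$, $\rho=a(\rho'+D)$ and $\Lambda=\Gamma\rho/\eta$. For $p=(x,z)$, let $p^*=(\Lambda x,z)$, and use the same notation for polytopes. Let $X$ be the horizontal cross-polytope with vertices $(\pm\rho e_i,0)$. Define $\mathcal B^*$ to be the vertex set of $P_0^*+X$.

(a) Take $K=Q^*+X$. Its Hausdorff distance from $P_0^*+X$ is at most 1. So each point of $\mathcal B^*$ is within distance 1 of $K$, and by (1) has depth at most 1 in $K$. Each $r^*$ lies in $K$. If $(\alpha,u)$ exposes $r$, then $(\alpha/\Lambda,u)$ has length at least 1, and

$$(\alpha/\Lambda,u)\cdot(p-r^*)\le s+\Gamma\rho/\Lambda=s+\eta\qquad\text{for all }p\in K.$$

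(b) By convexity, all of $P_0^*+X$ is within distance $D$ of $K$. For $b\in\mathcal B$, let $K_b$ be the hull of the points of $K$ nearest to the vertices of $b^*+X$. The vertical part of every point of $K_b$ is within $D$ of that of $b$. The horizontal projection of $K_b$ contains the ball of radius $\rho/\sqrt a-D\ge\rho'$ around the projection of $b^*$, by a comparison of support functions.

In particular, $K_b$ contains a point $b'=b^*+(0,\delta_b)$ with $|\delta_b|\le D$. For any horizontal unit vector $\hat\alpha$, it also contains a point at horizontal offset $\rho'\hat\alpha$ from $b'$. Moving a fraction $2/\rho'$ of the way towards that point shows that

$$b'+(2\hat\alpha,z)\in K\quad\text{for some }|z|\le\eta.$$

Let $r$ be buried by $P_\delta$, and let $(\alpha,u)$ be any unit vector. Some $b'$ satisfies $(\alpha,u)\cdot(b'-r^*)\ge s|u|$. Taking $\hat\alpha$ in the direction of $\alpha$, we get

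$$h_K(\alpha,u)-(\alpha,u)\cdot r^*\ \ge\ s|u|+2|\alpha|-\eta\ \ge\ s-\eta.$$

Now apply (1). ∎

**Remark:** Appending zero horizontal coordinates preserves both hypotheses, so it suffices to treat the smallest dimension in each theorem below. Our fitting instances consist of $\mathcal B^*$ and the points $r^*$, each given both colors. Errors are 1-Lipschitz in the input points, so a sufficiently small final perturbation makes the coordinates rational and separates repeated points.

## 4 The $\mathcal L_\infty$ Measure

**Theorem 4.1** *For fixed $d\ge6$ and $\varepsilon>0$, it is NP-hard to approximate $\min_K\mathcal M_\infty(K)$ within a factor of $2-\varepsilon$, even when $\mathcal R=\mathcal B$.*

We first encode $\Phi$ by convex polygons, and then realize these polygons as vertical sections of one polytope.

### 4.1 Polygon Constraints

Let $V$ be a set of variables that take values $\delta_v\in\mathbb R^2$. A *constraint* $c$ consists of a set $S_c\subseteq V$ of one to three variables, an offset $o_{c,v}\in\mathbb R^2$ for each $v\in S_c$, and a convex polygon $T_c$. It defines the polygon

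$$C_c(\delta)=\operatorname{conv}\{o_{c,v}+\delta_v:v\in S_c\}+T_c.$$

**Lemma 4.2** *From $\Phi$ one can construct in polynomial time a system of constraints, and a simplicial 3-polytope with integer vertices, such that:*

*(i) If $\Phi$ is satisfiable, there are unit vectors $\delta_v$ for which every $C_c(\delta)$ contains the origin at depth at most 1.*

*(ii) If $\Phi$ is unsatisfiable and all $|\delta_v|\le2$, then some $C_c(\delta)$ contains the origin at depth at least 2.*

*(iii) The variables are among the vertices of the polytope, and there are distinct facets $\tau_c$ with $\tau_c\cap V=S_c$.*

*Proof:* Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$, and let $w_j$ be a unit vector perpendicular to $u_j$. Each variable has a *type* $j\in\{1,2,3\}$. It is *true* if $\delta_v\cdot u_j<0$, and *false* otherwise. Its *canonical* values are $-u_j$ for true and $u_j$ for false. Call a constraint *good* if its polygon contains the origin at depth at most 1, and *bad* if the depth is at least 2. Assume throughout that all $|\delta_v|\le2$. We use three kinds of constraints.

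*Guards.* For each variable $v$ of type $j$, and each $w\in\{w_j,-w_j\}$, take $S=\{v\}$, offset zero, and

$$T=\{z:|z\cdot u_j|\le10,\ -10\le z\cdot w\le1\}.$$

Canonical values make this constraint good. It is bad if $\delta_v\cdot w\ge1$. So if no guard is bad, then $|\delta_v\cdot w_j|<1$ for every variable.

*Implications.* To express $v\Rightarrow v'$ for two variables of the same type $j$, take offsets $-u_j$ for $v$ and $u_j$ for $v'$, and

$$T=\{z:|z\cdot u_j|\le1,\ |z\cdot w_j|\le10\}.$$

Consider canonical values. If $v'$ is true, the polygon contains $T$ and has support value 1 in direction $u_j$. If $v$ is false, the same holds in direction $-u_j$. In both cases the constraint is good.

For arbitrary values with $v$ true and $v'$ false, the polygon contains the square $|z\cdot u_j|,|z\cdot w_j|\le2$, and the constraint is bad.

*Clauses.* Take two or three variables of distinct types, and let $J$ be their set of types. The *positive clause* on them gives the variable of type $j$ the offset $u_j/3$, and has

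$$T=\{z:\ z\cdot u_j\le5/3\text{ for }j\in J,\quad z\cdot u_j\le10\text{ for }j\notin J\}.$$

Suppose the values are canonical and exactly one variable, of type $j$, is true. The points $o_{c,v}+\delta_v$ are then $-\frac23u_j$ and $\frac43u_i$ for $i\in J\setminus\{j\}$. All have inner product $-2/3$ with $u_j$, so the support value in direction $u_j$ is 1. Since $\frac23u_j\in T$, the polygon contains the origin. The constraint is good.

Now suppose that the values are arbitrary, all the variables of the clause are false, and no guard is bad. Any unit vector $u$ makes an angle $\phi\le60^\circ$ with some $u_j$. If $j\in J$, we use the points $\frac53u_j\pm\frac5{\sqrt3}w_j\in T$ and the variable of type $j$. The support value in direction $u$ is at least

$$2\cos\phi+\Big(\frac5{\sqrt3}-1\Big)\sin\phi\ \ge\ 2.$$

The inequality holds because its left side is concave on $[0,60^\circ]$ and is at least 2 at both ends. If $j\notin J$, we use $10u_j\in T$, and the support value is at least $5-\frac13-2>2$. Thus the constraint is bad.

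Reflecting $T$ and the offsets through the origin gives a *negative clause*, for which the same statements hold with true and false exchanged. A positive and a negative clause on the same pair form a *negation*. Both are good for opposite canonical values. If no constraint is bad, they force opposite truth values.

*The system.* Give the variables of $\Phi$ type 1. Suppose $x$ occurs in position $j$ of a clause of $\Phi$. Attach to $x$ a path of negations through new variables, ending at a variable $y$ of type $j$. The path has length two if the occurrence is positive, and three if it is negative. In both cases consecutive types can be chosen different. Add a new variable $y'$ of type $j$ and the implication $y'\Rightarrow y$. Finally, for each clause of $\Phi$, put a positive clause on its variables $y'$.

Given a satisfying assignment, propagate it along the paths. In each clause, make exactly one $y'$ true, choosing one whose $y$ is true. The canonical values prove (i). Conversely, if no constraint is bad, the truth values satisfy $\Phi$. This proves (ii).

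For (iii), start with the planar incidence graph of $\Phi$. Replace each edge by its path from $x$ to $y'$, and each clause node by a small triangle or edge on its variables $y'$. Complete every $S_c$ to an empty triangle $\tau_c$ by adding new dummy vertices. The two triangles of a negation lie on opposite sides of their common edge, and the guards are small triangles attached to their variables. The result is a simple plane graph in which the $\tau_c$ are distinct faces. Add edges until it is a triangulation, hence 3-connected, and apply Fact B. ∎

### 4.2 Separators in Six Dimensions

*Proof of Theorem 4.1:* We use four horizontal and two vertical coordinates. Place the polytope of Lemma 4.2 in the hyperplane $x_4=1$ of $\mathbb R^4$, and let $q_v$ be the position of its vertex $v$. For each constraint $c$, choose:

- a linear function $\ell_c$ on $\mathbb R^4$ that vanishes on $\tau_c$ and is at least 1 at all other vertices;
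- a linear map $A_c:\mathbb R^4\to\mathbb R^2$ with $A_cq_v=-o_{c,v}$ for $v\in S_c$.

The map exists because the three vertices of $\tau_c$ are linearly independent. Put $\xi_c=\sum_{v\in\tau_c}q_v$. Fix a small rational $\eta>0$, and let $L=4/\eta$.

The red points are $r_c=(\xi_c,A_c\xi_c)$. The blue points are $b_v=(q_v,0)$ for $v\in V$, and the *far points*

$$f_{c,v,z}=b_v+L\big(r_c+(0,o_{c,v}+z)-b_v\big),$$

one for each constraint $c$, variable $v\in S_c$ and vertex $z$ of $T_c$.

Given a shift, write $\delta_v$ for the vector assigned to $b_v$. Combine the shifted copies of $b_v$ and $f=f_{c,v,z}$ with weights $1-1/L$ and $1/L$. This gives

$$r_c+\Big(0,\ o_{c,v}+\delta_v+z+\frac{\delta_f-\delta_v}{L}\Big)\in P_\delta.\tag{2}$$

*Suppose $\Phi$ is unsatisfiable.* Let $\|\delta\|\le2$. Some $C_c(\delta)$ contains the disk of radius 2 around the origin. The last term in (2) has length at most $\eta$, so $P_\delta$ buries $r_c$ at depth $2-\eta$.

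*Suppose $\Phi$ is satisfiable.* Take the unit vectors of Lemma 4.2(i), and shift both $b_v$ and all the points $f_{c,v,z}$ by $\delta_v$. Then $P_\delta$ is vertically close to $P_0$, and by (2) it contains every red point.

Fix $c$, and choose a unit vector $u$ in whose direction $C_c(\delta)$ has support value at most 1. With $h=h_{T_c}(u)$, this means that

$$u\cdot(o_{c,v}+\delta_v)+h\le1\qquad\text{for all }v\in S_c.$$

For a large number $W$, define

$$g(x,z)=u\cdot(z-A_cx)-\tfrac h2(x_4-3)-W\ell_c(x).$$

Then $g(r_c)=0$. We check that $g\le1$ at every shifted blue point.

- At the shifted $b_v$ with $v\in S_c$, its value is $u\cdot(o_{c,v}+\delta_v)+h\le1$.
- At the shifted $f_{c,v,z}$ we have $x_4=1+2L$. The value is $u\cdot(o_{c,v}+\delta_v+Lz)-(L-1)h$, which is at most 1 because $u\cdot z\le h$.
- Every other blue point has $\ell_c\ge1$. For $b_v$ with $v\notin S_c$, this follows from Lemma 4.2(iii). The horizontal part of a far point of another constraint $c'$ is a combination of all three vertices of $\tau_{c'}$, with coefficients at least 1, and one of these vertices is outside $\tau_c$. So $g\le1$ at all these points if $W$ is large enough.

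A single $W$ of polynomial bit length works for all $c$ and all unit vectors $u$ and $\delta_v$. Thus $P_\delta$ exposes every red point to within 1, with a slope $\Gamma$ that can be computed without knowing the assignment.

Apply Lemma 3.1 with $D=2$. The resulting fitting instance has optimum at most $1+\eta$ if $\Phi$ is satisfiable, and at least $2-2\eta$ otherwise. Taking $\eta$ small proves the theorem. ∎

## 5 The $\mathcal L_1$ and $\mathcal L_2$ Measures

**Theorem 5.1** *For fixed $d\ge3$ and $0<\varepsilon<1$, it is NP-hard to approximate $\min_K\mathcal M_1(K)$ or $\min_K\mathcal M_2(K)$ within a factor of $n^{1-\varepsilon}$, even when $\mathcal R=\mathcal B$.*

The same construction gives a bound for $\mathcal M_\infty$ in the dimensions not covered by Theorem 4.1.

**Theorem 5.2** *For fixed $d\ge3$ and $\varepsilon>0$, it is NP-hard to approximate $\min_K\mathcal M_\infty(K)$ within a factor of $4/3-\varepsilon$, even when $\mathcal R=\mathcal B$.*

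We use two horizontal coordinates and one vertical coordinate.

### 5.1 The Blue Polytope

Number the variables of $\Phi$ in their order along the line. Variable $i$ gets three vertices $v_i^+,v_i^0,v_i^-$, whose horizontal positions $x_v$ are $(j,j^2)$ for $j=3i-2,\,3i-1,\,3i$, respectively. Let $\Pi$ be the convex polygon with these vertices. We define two families of vertex sets.

- The *upper tests* are the sets $\{v_i^+:i\in C\}$ for positive clauses $C$, and the pairs $\{v_i^0,v_i^-\}$.
- The *lower tests* are the sets $\{v_i^-:i\in C\}$ for negative clauses $C$, and the pairs $\{v_i^+,v_i^0\}$.

An assignment of signs to the vertices *passes* if every upper test contains a minus and every lower test contains a plus.

A satisfying assignment of $\Phi$ yields passing signs: give $(v_i^+,v_i^0,v_i^-)$ the signs $(-,+,-)$ if $i$ is true, and $(+,-,+)$ otherwise. Conversely, given passing signs, declare $i$ true when $v_i^+$ has a minus. The two pair tests then force a minus on $v_i^-$, and it follows that all clauses are satisfied.

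We next choose heights $\zeta_v$ that make the tests faces of a polytope. Join two vertices by a *chord* if they belong to the test of a common positive clause. No two chords cross, by the drawing in Fact A. For each chord, take a nonzero integer affine function $\ell$ vanishing on it, and let $\psi^+=\sum_\ell|\ell|$. Define $\psi^-$ in the same way from the negative clauses. Let the integer $Z$ exceed both functions on $\Pi$, and put

$$\zeta_v=\begin{cases}Z-\psi^+(x_v)&v=v_i^+,\\0&v=v_i^0,\\-Z+\psi^-(x_v)&v=v_i^-.\end{cases}$$

If $S$ is an upper test or a singleton, there is an affine function $g_S$ such that

$$g_S(x_v)=\zeta_v\ \text{ for }v\in S,\qquad g_S(x_v)\ge\zeta_v+1\ \text{ for }v\notin S.\tag{3}$$

Singletons and pair tests are faces of $\Pi$. For them, interpolate $\zeta$ on $S$, and add a large multiple of an affine function that is zero on $S$ and positive at the other vertices.

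For a positive clause, take $g_S=Z-\sum_\ell s_\ell\ell$, where $s_\ell\in\{-1,0,1\}$ is the sign of $\ell$ at the centroid of $S$. No chord strictly separates two points of $S$, so equality holds on $S$. A vertex $v_i^+\notin S$ is off the chord $S$ if $|S|=2$, and beyond a side of the triangle $S$ if $|S|=3$. The corresponding term gives a gap of at least 1. All remaining vertices have $\zeta_v\le0$ and $g_S(x_v)\ge1$. This proves (3).

The symmetric statement holds for lower tests and singletons. Each test or singleton $S$ also has affine functions $\phi_v$, for $v\in S$, that equal 1 at $x_v$ and 0 on the rest of $S$. Let $G\ge1$ bound all the gaps $|g_S(x_v)-\zeta_v|$, and all the $|\phi_v|$ on $\Pi$. It can be computed in polynomial time.

Given $D\ge1$ and $0<\eta\le1/100$, set

$$\mu=\frac{\eta}{14DG^2},\qquad H=\frac{2D}{\mu}.$$

The blue points are $(x_v,H\zeta_v)$.

### 5.2 The Red Points

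Let $f_\delta^+$ and $f_\delta^-$ be the upper and lower envelopes of $P_\delta$, as functions on $\Pi$. The *thickness* $f_0^+-f_0^-$ is concave and piecewise linear, and it vanishes at the vertices of $\Pi$. It is at least $2H$ at the interior point $x_0$ where the segments $v_1^+v_2^+$ and $v_1^-v_2^-$ cross.

Fix a parameter $t\in\{0,1\}$. For each test or singleton $S$, with centroid $\bar x_S$, we place a red point $r_S$ at horizontal position

$$x_S=(1-\mu_S)\bar x_S+\mu_Sx_0.$$

The number $\mu_S$ and the height $z_S$ of this point are as follows.

- For a singleton, choose $\mu_S\in(0,\mu]$ so that the thickness at $x_S$ is exactly $2+2t$. This is possible because $2H\mu=4D\ge4$. Put $r_S$ midway between the envelopes of $P_0$.
- For a test, take $\mu_S=\mu$, so the thickness is at least $4D$. Let $\theta_S=1-2/|S|\in\{0,1/3\}$. Put $z_S=f_0^+(x_S)+\theta_S-t$ for an upper test, and $z_S=f_0^-(x_S)-\theta_S+t$ for a lower test.

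Write $\bar\delta_S$ for the average of a shift over $S$.

**Lemma 5.3** *Let $S$ be an upper test or a singleton.*

*(a) Suppose a convex combination of the blue points, with weights $\lambda_v$, lies over $x_S$ at height at least $f_0^+(x_S)-2D$. Then $\lambda$ is within $\ell_1$-distance $\eta/D$ of the uniform distribution on $S$.*

*(b) If $\|\delta\|\le D$, then $|f_\delta^+(x_S)-f_0^+(x_S)-\bar\delta_S|\le\eta$.*

*The symmetric statements hold for the lower envelope when $S$ is a lower test or a singleton.*

*Proof:* (a) The point $x_S$ has a convex representation with weight at least $1-\mu$ on $S$. Hence $f_0^+(x_S)\ge H(g_S(x_S)-\mu G)$. By (3),

$$\sum_{v\notin S}\lambda_v\le\sum_v\lambda_v\big(g_S(x_v)-\zeta_v\big)\le\mu G+\frac{2D}H\le2\mu G.$$

For $v\in S$, the number $\phi_v(x_S)$ is therefore within $2\mu G^2$ of $\lambda_v$. By the definition of $x_S$, it is also within $2\mu G$ of $1/|S|$. The $\ell_1$-distance is thus at most $2\mu G+3\cdot4\mu G^2\le\eta/D$.

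(b) A shift changes the height of any convex combination by at most $D$. So (a) applies both to weights attaining $f_0^+(x_S)$ and to weights attaining $f_\delta^+(x_S)$. In each case $|\sum_v\lambda_v\delta_v-\bar\delta_S|\le\eta$. The first choice gives the lower bound on $f_\delta^+(x_S)$, and the second gives the upper bound. ∎

**Lemma 5.4** *If $\Phi$ is unsatisfiable and $\|\delta\|\le D$, then $P_\delta$ buries some red point at depth $t+1/3-\eta$.*

*Proof:* Suppose $|\delta_v|\le2/3$ for some $v$. By Lemma 5.3(b), the point $r_{\{v\}}$ lies at least $1+t-2/3-\eta$ below the upper envelope, and at least that far above the lower one.

Otherwise, the signs of $\delta$ fail some test, say an upper test $S$. Then $\bar\delta_S>2/3$, and

$$f_\delta^+(x_S)-z_S\ge\bar\delta_S-\theta_S+t-\eta\ge t+\tfrac13-\eta.$$

Also, $z_S-f_\delta^-(x_S)\ge4D-1-D\ge2$. ∎

**Lemma 5.5** *If $\Phi$ is satisfiable, some polytope $Q\supseteq\mathcal R$ is vertically close to $P_0$ and exposes every red point to within $t+10\eta$. A bound on the slope can be computed in polynomial time from the instance.*

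*Proof:* Let $\delta_v=\pm1$ be the signs obtained above from a satisfying assignment, and take $Q=\operatorname{conv}(P_\delta\cup\mathcal R)$. Every red point is within vertical distance 1 of $P_0$, so $Q$ is vertically close to $P_0$.

By symmetry, it suffices to treat an upper test $S$, or a singleton $S=\{v\}$ with $\delta_v=-1$. In both cases Lemma 5.3(b) gives

$$f_\delta^+(x_S)\le z_S+t+\eta.\tag{4}$$

We must show that adding the red points barely weakens this bound. Define the *excess* of a point $(x,z)$ to be $z-f_\delta^+(x)$. The red points of positive clauses have excess less than 2. Every other red point has excess at most $\eta$. For singletons and upper pair tests, this follows from Lemma 5.3(b), since $\bar\delta$ vanishes on pair tests. For lower tests, it follows from the thickness bound.

Write the top point of $Q$ over $x_S$ as a convex combination of shifted blue points and red points. Replace each of these by a point of $P_0$ at vertical distance at most 1. For the red point of a positive clause $S'$, use the top point of $P_0$ over $x_{S'}$. By Lemma 5.3(a), that point has weight at least $1/4$ on each vertex of $S'$.

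The resulting combination of blue points has height at least $f_0^+(x_S)-2$, so its weight outside $S$ is at most $\eta$. Every positive clause $S'\ne S$ has a vertex outside $S$, by our assumptions on $\Phi$. The red points of these clauses therefore had total coefficient at most $4\eta$.

Since $f_\delta^+$ is concave, the excess is a convex function. The top of $Q$ over $x_S$ thus has height at most

$$\max\{f_\delta^+(x_S),\,z_S\}+\eta+2\cdot4\eta\ \le\ z_S+t+10\eta,$$

where we used (4). A supporting plane at this point exposes $r_S$. All heights in $Q$ have absolute value at most $HZ+1$, and $x_S$ is interior to $\Pi$. So the slope of this plane is at most $2(HZ+1)/\operatorname{dist}(x_S,\partial\Pi)$. ∎

### 5.3 The Gaps

*Proof of Theorem 5.1:* Let $N=2d|\mathcal B|+|\mathcal R|$, which depends only on $\Phi$ and $d$, and let $m=(32N)^{\lceil2/\varepsilon\rceil}$. Use the construction with $t=0$, $D=m$ and $\eta=1/(100m)$. Apply Lemma 3.1, and take $m$ copies of each point $r^*$. The fitting instance has $n\le2mN$ points, counting both colors, and is computed in polynomial time.

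Suppose $\Phi$ is satisfiable. By Lemmas 5.5 and 3.1(a), some separator passes within distance 1 of all points of $\mathcal B^*$, and within $11\eta<1/m$ of every $r^*$. Both measures are then at most $N$.

Suppose $\Phi$ is unsatisfiable, and consider any $K$. By Lemmas 5.4 and 3.1(b), either a point of $\mathcal B^*$ has error greater than $m$, or all $m$ copies of some $r^*$ have error at least $1/3-2\eta>1/4$. Both measures are then at least $m/16$.

Since $m^\varepsilon>32N^2$, the ratio $m/(16N)$ exceeds $2Nm^{1-\varepsilon}\ge n^{1-\varepsilon}$. ∎

*Proof of Theorem 5.2:* Use $t=1$, $D=2$ and a small constant $\eta$. By the same lemmas, the optimum of $\mathcal M_\infty$ is at most $1+11\eta$ if $\Phi$ is satisfiable, and at least $4/3-2\eta$ otherwise. ∎

**Remark:** Counting the misclassified points is much easier to approximate than summing their distances. By Carathéodory's theorem, a red point in the blue hull lies in the hull of at most $d+1$ blue points. For points in general position, repeatedly discarding such a group together with its red point gives a $(d+2)$-approximation for the count.

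## 6 Discussion and Open Problems

Assuming P ≠ NP, the approximation schemes of [8] have analogues for convex bodies only in the plane. For $\mathcal M_1$ and $\mathcal M_2$, the best ratio jumps from $1+\varepsilon$ to nearly linear between dimensions two and three. For $\mathcal M_\infty$, it is exactly 2 in every fixed dimension from six on.

What is the best ratio for $\mathcal M_\infty$ when $d\in\{3,4,5\}$? Our bounds place it between $4/3$ and 2. The proof of Theorem 4.1 uses two dimensions for the clause polygons, three for the incidence structure, and one to make room for the far points. We do not know whether all six are needed.

The planar scheme has a large polynomial running time. Can it be made near-linear in $n$ for fixed $\varepsilon$?

Finally, our hard instances are extremely flat. It would be interesting to know whether better ratios are possible when the blue hull has bounded aspect ratio.
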